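\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dto}{\xrightarrow{\;d\;}}

\title{A Short Martingale Proof of the Central Limit Theorem for Bayesian Uncertainty Directed Trial Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A Bayesian Uncertainty directed Design (BUD) randomizes each patient in favor of the arm where one more outcome is expected to be most informative. Bonsaglio, Fortini, Ventz and Trippa showed that the randomization probabilities of a two-arm BUD are asymptotically normal when the outcomes follow a natural exponential family with quadratic variance function. Their proof analyzes a three-dimensional stochastic approximation.

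We give a short proof of the same theorem, under the same assumptions. After rescaling, a fixed power of the expected information gain differs between the two arms by a scalar martingale and a negligible error. The strong law for this martingale gives the limiting allocation, and its central limit theorem gives asymptotic normality. The argument also covers any number of arms, and it corrects the asymptotic variance previously stated for the allocation proportions.
\end{abstract}

\section{Introduction}

In a response adaptive clinical trial the randomization probabilities depend on the outcomes observed so far. Planning such a trial requires some knowledge of how much these probabilities will fluctuate. Bayesian Uncertainty directed Designs (BUDs), introduced in \cite{ventz}, favor the arms that promise the largest reduction in posterior uncertainty. For two-arm BUDs, Bonsaglio, Fortini, Ventz and Trippa \cite[Theorem 1]{bftv} obtained a central limit theorem for the randomization probabilities, with an explicit variance. They first prove almost sure convergence. They then expand the increments of the randomization probability and of the two posterior means, study an associated differential equation, and verify the hypotheses of a central limit theorem for stochastic approximations \cite{lp}.

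The closest earlier methods concern biased coin designs. Smith \cite{smith} and Eisele and Woodroofe \cite{ew} derived central limit theorems by martingale methods; in \cite{ew} the allocation error becomes nearly a martingale after multiplication by suitable constants. Up to lower order terms in the weights, a BUD with tuning parameter $h$ is the doubly adaptive biased coin of Hu and Zhang \cite{hz} with exponent $2h$, so their analysis offers a second route to the theorem. That route establishes consistency and a rate of convergence, linearizes the allocation rule at its limit, and solves the resulting recursion. See \cite{zhang06} for a review, and \cite{zhang16,zhang26} for later developments based on stochastic and Gaussian approximation.

We use instead a classical device from reinforced urns and walks. If each arm is drawn with probability proportional to a weight, and the chosen arm is credited with the reciprocal of its weight, then both arms receive the same expected credit. The difference of the total credits is therefore a martingale. This is the discrete counterpart of Rubin's exponential clocks \cite{davis}; see \cite{tarres} for an account. The weights of a BUD depend on the outcomes, and our contribution is to handle this dependence. We multiply each credit by an affine function of the new outcome, chosen so that the credits of each arm telescope, up to a small error, to a power of its current weight.

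The resulting martingale is exact, even when the allocation is far from its limit. It therefore yields consistency and asymptotic normality together. We need no differential equation, no recursion to solve and no preliminary rate for the allocation. We do not even need to know beforehand that both arms are sampled infinitely often. The outside tools are the conjugate posterior mean and variance, textbook facts on i.i.d.\ sequences, and the martingale strong law and central limit theorem.

\section{Trial Design}

We keep the setting of \cite{bftv}. Patient $t=1,2,\dots$ receives treatment $A_t\in\{0,1\}$ and has outcome $Y_t$. Let $\Sigma_t$ be the $\sigma$-field generated by the first $t$ assignments and outcomes. Let $N_{t,a}$ count the patients on arm $a$ at time $t$, and put $\hat p_{t,a}=N_{t,a}/t$.

The uncertainty to be reduced is the sum of the posterior variances of the mean outcomes $\theta_0$ and $\theta_1$. Under independent priors, the expected gain from one more patient on arm $a$ is
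\[
\Delta_t(a)=\Var_\pi(\theta_a\mid\Sigma_t)-E_\pi\big[\Var_\pi(\theta_a\mid\Sigma_{t+1})\mid A_{t+1}=a,\Sigma_t\big],
\]
where the subscript $\pi$ refers to the Bayesian model. For a fixed $h\ge0$, the BUD uses the randomization probabilities
\begin{equation}\label{rule}
p_{t,a}=P(A_{t+1}=a\mid\Sigma_t)\ \propto\ \Delta_t(a)^h .
\end{equation}

\subsection{Outcome distributions with quadratic variance function}

Outcomes on arm $a$ have density proportional to $\exp\{y\psi_a-b(\psi_a)\}$ with respect to a fixed measure. We assume that this natural exponential family has a quadratic variance function \cite{morris82}. That is, the mean $\theta_a=b'(\psi_a)$ and the variance $\sigma_a^2$ satisfy
\[
\sigma_a^2=V(\theta_a),\qquad V(\theta)=v_0+v_1\theta+v_2\theta^2 .
\]
The possible means form an open interval $\Omega$ on which $V>0$. The outcomes lie in the closure of $\Omega$, and their moment generating function is finite near zero. The family may differ between the arms, although the notation does not show it.

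The prior on $\psi_a$ is conjugate, with density proportional to $\exp\{n_{0,a}\tilde y_{0,a}\psi_a-n_{0,a}b(\psi_a)\}$. For the design to be defined, it must be proper and give $\theta_a$ a finite variance, so $\tilde y_{0,a}\in\Omega$ and $n_{0,a}>\max(0,v_2)$. With $n_{t,a}=n_{0,a}+N_{t,a}$, the posterior mean and variance of $\theta_a$ are \cite{dy,morris83}
\[
\tilde y_{t,a}=\frac{n_{0,a}\tilde y_{0,a}+\sum_{s\le t}1(A_s=a)Y_s}{n_{t,a}}
\qquad\text{and}\qquad
\frac{V(\tilde y_{t,a})}{n_{t,a}-v_2}.
\]
By the law of total variance, $\Delta_t(a)$ is the predictive variance of the next posterior mean, $(n_{t,a}\tilde y_{t,a}+Y_{t+1})/(n_{t,a}+1)$. By the same law, $Y_{t+1}$ has predictive variance $V(\tilde y_{t,a})+(1+v_2)\Var_\pi(\theta_a\mid\Sigma_t)$ on arm $a$. Hence
\begin{equation}\label{gain}
\Delta_t(a)=\frac{V(\tilde y_{t,a})}{(n_{t,a}+1)(n_{t,a}-v_2)} .
\end{equation}

\section{Asymptotic properties}

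From now on $\theta_0,\theta_1$ are the fixed true means, and $P$ and $E$ refer to the law of the trial under these values. The symbols $O(\cdot)$ and $o(\cdot)$ denote almost sure (a.s.) bounds, whose constants may be random. We assume $h>0$. For $h=0$ the assignments are fair coin tosses, and the limits stated below for $p_{t,a}$ and $\hat p_{t,a}$ are immediate. All proofs are given in full in the Supplementary Material at the end of the paper.

Define the constants
\[
\rho_a=\frac{\sigma_a^{2h/(2h+1)}}{\sigma_0^{2h/(2h+1)}+\sigma_1^{2h/(2h+1)}},
\qquad
\kappa_a=\frac{V'(\theta_a)}{2\sigma_a^2},
\qquad
B_a=\frac{1+\kappa_a^2\sigma_a^2}{\rho_a},
\]
and set
\[
z_{t,a}=\frac{\sigma_a}{\rho_a\sqrt{\Delta_t(a)}},
\qquad
\xi_a(y)=\frac{1-\kappa_a(y-\theta_a)}{\rho_a}.
\]
For an outcome $Y$ on arm $a$, the variable $\xi_a(Y)$ has mean $1/\rho_a$ and second moment $B_a/\rho_a$. Since $\sigma_a^{2h}$ is proportional to $\rho_a^{2h+1}$, rule \eqref{rule} can be rewritten exactly as
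\begin{equation}\label{rulez}
p_{t,a}\ \propto\ \rho_a\,z_{t,a}^{-2h}.
\end{equation}

The first lemma treats one arm at a time and does not involve the randomization rule. Part (i) says that $z_{t,a}$ is close to a random walk with steps $\xi_a$. Part (ii) is the chain rule $d(z^{2h+1})=(2h+1)z^{2h}\,dz$ along this walk.

\begin{lemma}\label{walk}
For each arm $a$, almost surely,
\begin{itemize}
\item[(i)] $\displaystyle z_{t,a}=\sum_{s\le t}1(A_s=a)\,\xi_a(Y_s)+O(\log t)=\frac{N_{t,a}}{\rho_a}+o(t)$,
\item[(ii)] $\displaystyle z_{t,a}^{2h+1}=(2h+1)\sum_{s\le t}1(A_s=a)\,z_{s-1,a}^{2h}\,\xi_a(Y_s)+O(t^{2h}\log^2t)$.
\end{itemize}
\end{lemma}

Subtracting (ii) for arm $0$ from (ii) for arm $1$ gives
\begin{equation}\label{key}
z_{t,1}^{2h+1}-z_{t,0}^{2h+1}=(2h+1)M_t+O(t^{2h}\log^2t),
\end{equation}
where
\[
M_t=\sum_{s\le t}D_s,\qquad D_s=(2A_s-1)\,z_{s-1,A_s}^{2h}\,\xi_{A_s}(Y_s).
\]
The factor $z^{2h}$ produced by the chain rule cancels the factor $z^{-2h}$ in \eqref{rulez}. This is the content of the next lemma.

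\begin{lemma}\label{mart}
$M_t$ is a square integrable martingale with respect to $\Sigma_t$.
\end{lemma}

The strong law for $M_t$ recovers, in the present setting, the limits in \cite[Proposition 1]{bftv}.

\begin{proposition}\label{lln}
For $a=0,1$, almost surely, $z_{t,a}/t\to1$, $\hat p_{t,a}\to\rho_a$ and $p_{t,a}\to\rho_a$.
\end{proposition}

The central limit theorem for $M_t$ gives the main result, which is Theorem 1 of \cite{bftv}.

\begin{theorem}\label{clt}
For the two-arm BUD of Section 2, as $t\to\infty$,
\[
t^{1/2}(p_{t,1}-\rho_1)\dto\mathcal N\Big(0,\frac{\Gamma}{1+4h}\Big),
\]
where $\Gamma=4h^2\rho_0^2\rho_1^2(B_0+B_1)$, that is,
\[
\Gamma=h^2\rho_1^2(1-\rho_1)^2\left[\frac{(v_1+2v_2b'(\psi_1))^2}{\rho_1\sigma_1^2}+\frac{(v_1+2v_2b'(\psi_0))^2}{(1-\rho_1)\sigma_0^2}+\frac4{\rho_1}+\frac4{1-\rho_1}\right].
\]
\end{theorem}

Lemma \ref{walk}(i) transfers the result to the allocation proportions.

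\begin{corollary}\label{alloc}
Let $C=\kappa_0^2\sigma_0^2/\rho_0+\kappa_1^2\sigma_1^2/\rho_1$. In the setting of Theorem \ref{clt},
\[
t^{1/2}(\hat p_{t,1}-\rho_1)\dto\mathcal N(0,\Lambda),\qquad
\Lambda=\frac{\rho_0\rho_1}{1+4h}+\frac{8h^2\rho_0^2\rho_1^2\,C}{(1+2h)(1+4h)} .
\]
\end{corollary}

The variance stated in Corollary 2 of \cite{bftv} (arXiv version of May 2021) exceeds $\Lambda$ by $2\rho_0^2\rho_1^2C/(1+2h)$. The derivation there takes the limiting covariance matrix of $(p_{t,1},\tilde y_{t,1},\tilde y_{t,0})$ to be diagonal, which omits the cross term in \eqref{cross} below. Theorem 1 of \cite{bftv} is not affected.

As a check, $\Lambda$ agrees with the variance $\{\rho_0\rho_1+2(1+\gamma)\tau^2\}/(1+2\gamma)$ of the doubly adaptive biased coin (\cite{hz}; see also \cite[Theorem 6.1]{zhang06}). Here the exponent is $\gamma=2h$, and $\tau^2=\{2h/(1+2h)\}^2\rho_0^2\rho_1^2C$ is the asymptotic variance of the plug-in estimate of $\rho_1$.

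\section{Applications and examples}

We evaluate the variances for the three outcome models considered in \cite{bftv}.

\medskip
\noindent{\it Binary outcomes.} Here $V(\theta)=\theta(1-\theta)$ and $B_a=1/(4\rho_a\sigma_a^2)$, so
\[
\Gamma=h^2\rho_0^2\rho_1^2\Big(\frac1{\rho_0\sigma_0^2}+\frac1{\rho_1\sigma_1^2}\Big).
\]
For $(\theta_0,\theta_1)=(0.2,0.4)$ and $h=5$ we get $\rho_1\approx0.546$ and $\Lambda\approx0.082$. The value reported in \cite{bftv} for the latter is $0.097$.

\medskip
\noindent{\it Time-to-event outcomes.} The exponential model has $V(\theta)=\theta^2$ and $\kappa_a\sigma_a=1$. Thus
\[
\Gamma=8h^2\rho_0\rho_1,\qquad \Lambda=\rho_0\rho_1\Big(1+\frac2{1+4h}-\frac2{1+2h}\Big).
\]
As $h\to0$, $\Lambda$ tends to $1/4$, the variance under a fair coin.

\medskip
\noindent{\it Continuous outcomes.} Normal outcomes with known variances have $\kappa_a=0$. Then $\Gamma=4h^2\rho_0\rho_1$ and $\Lambda=\rho_0\rho_1/(1+4h)$, in agreement with \cite{bftv}.

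\section{Convergence results beyond two arms}

Now let rule \eqref{rule} range over $K\ge2$ arms. Take $\rho_a\propto\sigma_a^{2h/(2h+1)}$ with $\sum_a\rho_a=1$, and leave the other definitions unchanged. Write $p_t$, $z_t$ and $\rho$ for the column vectors with entries $p_{t,a}$, $z_{t,a}$ and $\rho_a$. Every contrast between the arms gives a martingale, and this leads to the following extension.

\begin{proposition}\label{multi}
Let $J=\diag(\rho)-\rho\rho'$. For the $K$-arm BUD,
\[
t^{1/2}(p_t-\rho)\dto\mathcal N\Big(0,\ \frac{4h^2}{1+4h}\,J\diag(B_0,\dots,B_{K-1})\,J\Big).
\]
\end{proposition}

\section{Discussion}

The proof explains the form of the variance in Theorem \ref{clt}. The divisor $1+4h$ comes from summing conditional variances that grow like $t^{4h}$. In each $B_a$, the term $1/\rho_a$ is due to the random assignments, and the term $\kappa_a^2\sigma_a^2/\rho_a$ is due to learning the outcome variance.

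Two features of the design were essential. The gain of an arm depends only on the data from that arm, and its inverse square root is close to a random walk. Priors or utilities that couple the arms lack the first feature, and the argument does not cover them.

\section{Supplementary Material}

We use two standard results on square integrable martingale differences with respect to $\Sigma_s$.

\medskip
\noindent{\it Strong law} \cite[Theorem 2.18]{hh}. If $0<c_t\uparrow\infty$ are constants and $\sum_s c_s^{-2}E(U_s^2\mid\Sigma_{s-1})<\infty$ a.s., then $c_t^{-1}\sum_{s\le t}U_s\to0$ a.s.

\medskip
\noindent{\it Central limit theorem} \cite[Corollary 3.1]{hh}, in Lyapunov form. For each $t$, let $U_{t,1},\dots,U_{t,t}$ be martingale differences. Suppose that, almost surely, $\sum_{s\le t}E(U_{t,s}^2\mid\Sigma_{s-1})$ tends to a constant $v$ and $\sum_{s\le t}E(U_{t,s}^4\mid\Sigma_{s-1})\to0$. Then $\sum_{s\le t}U_{t,s}\dto\mathcal N(0,v)$.

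\begin{proof}[Proof of Lemma \ref{walk}]
The law of the trial is unchanged if we draw an i.i.d.\ sequence of outcomes for each arm in advance, and reveal its next entry whenever that arm is chosen. Fix an arm, drop the index $a$, and call its sequence $X_1,X_2,\dots$. Let $\tilde y_n$ and $z_n$ be the values of $\tilde y$ and $z$ after $n$ outcomes on this arm. Put
\[
S_n=\sum_{k\le n}(X_k-\theta),\qquad \xi_n=\xi(X_n),\qquad R_n=\sum_{k\le n}\xi_k=\frac{n-\kappa S_n}{\rho}.
\]
The law of the iterated logarithm gives $S_n^2=O(n\log n)$. The Borel--Cantelli lemma gives $\xi_n=O(\log n)$, because $|X_1|$ has a finite exponential moment.

We have $\tilde y_n-\theta=S_n/n+O(1/n)$, and $\sigma/\sqrt{V(y)}=1-\kappa(y-\theta)+O((y-\theta)^2)$ as $y\to\theta$. So \eqref{gain} yields
\begin{equation}\label{one}
z_n=\frac{n+O(1)}{\rho}\Big(1-\frac{\kappa S_n}{n}+O\Big(\frac{\log n}{n}\Big)\Big)=R_n+O(\log n)=\frac n\rho+O\big(\sqrt{n\log n}\big).
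\end{equation}
In particular $z_n\sim R_n\sim n/\rho$. For large $n$, the mean value theorem gives a point $r_n$ between $R_{n-1}$ and $R_n$ such that
\[
R_n^{2h+1}-R_{n-1}^{2h+1}=(2h+1)\,r_n^{2h}\,\xi_n=(2h+1)\,z_{n-1}^{2h}\,\xi_n+O(n^{2h-1}\log^2n).
\]
The second equality holds because $|r_n-z_{n-1}|\le|\xi_n|+|R_{n-1}-z_{n-1}|=O(\log n)$. Also, $z_n^{2h+1}=R_n^{2h+1}+O(n^{2h}\log n)$ by \eqref{one}. Summing the increments, with finitely many initial terms contributing $O(1)$, we obtain
\begin{equation}\label{two}
z_n^{2h+1}=(2h+1)\sum_{k\le n}z_{k-1}^{2h}\,\xi_k+O(n^{2h}\log^2n).
\end{equation}
Now take $n=N_{t,a}$ in \eqref{one} and \eqref{two}. The error bounds increase to infinity with $n$, and $N_{t,a}\le t$. They therefore hold with $t$ in place of $n$, whether or not $N_{t,a}\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mart}]
Fix $t$. The average $\tilde y_{t,a}$ puts weight at least $n_{0,a}/(n_{0,a}+t)$ on $\tilde y_{0,a}\in\Omega$. It thus lies in a nonrandom closed, possibly unbounded, interval contained in $\Omega$. The positive polynomial $V$ is bounded away from zero on that interval. So $z_{t,a}$ is a bounded random variable, and $D_{t+1}$ has all moments. By \eqref{rulez},
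\[
E(D_{t+1}\mid\Sigma_t)=\frac{p_{t,1}\,z_{t,1}^{2h}}{\rho_1}-\frac{p_{t,0}\,z_{t,0}^{2h}}{\rho_0}=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{lln}]
Lemma \ref{walk}(i) gives $z_{t,a}=O(t)$, so $E(D_{t+1}^2\mid\Sigma_t)=O(t^{4h})$. The strong law then gives $M_t=o(t^{2h+1})$. By \eqref{key},
\[
|z_{t,1}-z_{t,0}|^{2h+1}\le\big|z_{t,1}^{2h+1}-z_{t,0}^{2h+1}\big|=o(t^{2h+1}).
\]
Lemma \ref{walk}(i) also gives $\rho_0z_{t,0}+\rho_1z_{t,1}=t+o(t)$. Hence $z_{t,a}/t\to1$ for both arms. It follows that $\hat p_{t,a}\to\rho_a$ by Lemma \ref{walk}(i), and that $p_{t,a}\to\rho_a$ by \eqref{rulez}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{clt}]
By Proposition \ref{lln}, almost surely,
\[
E(D_{t+1}^2\mid\Sigma_t)=\sum_a p_{t,a}\,z_{t,a}^{4h}\,\frac{B_a}{\rho_a}\sim(B_0+B_1)\,t^{4h},
\qquad
E(D_{t+1}^4\mid\Sigma_t)=O(t^{8h}).
\]
The central limit theorem, with $U_{t,s}=t^{-2h-1/2}D_s$, gives
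\[
t^{-2h-1/2}M_t\dto\mathcal N\Big(0,\frac{B_0+B_1}{1+4h}\Big).
\]
Since $z_{t,a}\sim t$, the mean value theorem shows that the left side of \eqref{key} equals $(2h+1+o(1))\,t^{2h}(z_{t,1}-z_{t,0})$. Therefore
\begin{equation}\label{diff}
t^{-1/2}(z_{t,1}-z_{t,0})=t^{-2h-1/2}M_t+o_P(1),
\end{equation}
and $t^{1/2}(z_{t,1}/z_{t,0}-1)$ has the same normal limit. Finally, \eqref{rulez} says that $p_{t,1}=f(z_{t,1}/z_{t,0})$, where
\[
f(x)=\frac{\rho_1}{\rho_1+\rho_0x^{2h}},\qquad f(1)=\rho_1,\qquad f'(1)=-2h\rho_0\rho_1 .
\]
By the delta method, $t^{1/2}(p_{t,1}-\rho_1)$ is asymptotically normal with mean zero and variance $4h^2\rho_0^2\rho_1^2(B_0+B_1)/(1+4h)=\Gamma/(1+4h)$.
\end{proof}

This completes the proof of the main theorem. The two remaining proofs concern the additional results.

\begin{proof}[Proof of Corollary \ref{alloc}]
Let $L_s=(2A_s-1)\,\kappa_{A_s}(Y_s-\theta_{A_s})/\rho_{A_s}$, which is a martingale difference. Lemma \ref{walk}(i) gives
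\[
z_{t,1}-z_{t,0}=\frac{t(\hat p_{t,1}-\rho_1)}{\rho_0\rho_1}-\sum_{s\le t}L_s+O(\log t).
\]
Together with \eqref{diff}, this shows that
\[
\frac{t^{1/2}(\hat p_{t,1}-\rho_1)}{\rho_0\rho_1}=\sum_{s\le t}U_{t,s}+o_P(1),\qquad U_{t,s}=t^{-2h-1/2}D_s+t^{-1/2}L_s .
\]
By Proposition \ref{lln}, almost surely, $E(L_{s+1}^2\mid\Sigma_s)\to C$ and
\[
s^{-2h}E(D_{s+1}L_{s+1}\mid\Sigma_s)=-\sum_a p_{s,a}\Big(\frac{z_{s,a}}{s}\Big)^{2h}\frac{\kappa_a^2\sigma_a^2}{\rho_a^2}\to-C .
\]
Hence
\begin{equation}\label{cross}
\sum_{s\le t}E(U_{t,s}^2\mid\Sigma_{s-1})\to\frac{B_0+B_1}{1+4h}+C-\frac{2C}{1+2h}\quad\text{a.s.}
\end{equation}
The conditional fourth moments sum to $O(1/t)$, so the central limit theorem applies. Since $B_0+B_1=1/(\rho_0\rho_1)+C$, the limit in \eqref{cross} equals $\Lambda/(\rho_0\rho_1)^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{multi}]
Lemma \ref{walk} does not depend on the number of arms. For $w\in\mathbb R^K$ with $\sum_aw_a=0$, define $M_t^w$ by replacing $2A_s-1$ with $w_{A_s}$ in $D_s$. This is a square integrable martingale as in Lemma \ref{mart}, because $p_{t,a}z_{t,a}^{2h}/\rho_a$ is the same for all $a$.

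First let $w$ be a difference of two coordinate vectors. The proof of Proposition \ref{lln} gives $z_{t,a}-z_{t,0}=o(t)$ for every $a$. Since $\sum_a\rho_az_{t,a}=t+o(t)$, we get $z_{t,a}/t\to1$ and $p_{t,a}\to\rho_a$. The proof of Theorem \ref{clt} then gives \eqref{diff} for every pair of arms. By linearity in $w$ and the same variance computation,
\[
t^{-1/2}\,w'z_t=t^{-2h-1/2}M_t^w+o_P(1)\dto\mathcal N\Big(0,\frac{\sum_aw_a^2B_a}{1+4h}\Big)
\]
whenever $\sum_aw_a=0$. Expanding \eqref{rulez} in the ratios $z_{t,a}/z_{t,0}=1+O_P(t^{-1/2})$ gives
\[
t^{1/2}(p_t-\rho)=-2h\,t^{-1/2}Jz_t+o_P(1).
\]
For any $\lambda\in\mathbb R^K$ the entries of $w=J\lambda$ sum to zero, so the Cram\'er--Wold device finishes the proof.
\end{proof}

\end{document}
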